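\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\z}{\zeta}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\SL}{\mathrm{SL}_2(\R)}
\newcommand{\pv}{\mathsf{v}}
\newcommand{\pF}{\mathsf{F}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
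\newcommand{\ip}[2]{( #1 \mid #2 )}

\title[Limits of Structural Stability Criteria]{Limits of Structural Stability Criteria for Port-Hamiltonian Networks of Strings and Beams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We call a real, static, dissipative interconnection of strings or Euler-Bernoulli beams structurally stable if it is exponentially stable for all positive Lipschitz coefficients. Augner derived such stability from a serial arrangement of the subsystems. We show that for reciprocal networks of strings a serial condition is necessary and sufficient, and that this fails badly in two directions. Without reciprocity, structural stability of string networks is complete for the universal theory of the reals, even with a single damper. There are structurally stable networks of $m$ strings with one damper and rational coupling of denominator $m^{O(m)}$ whose decay rate, for suitable constant coefficients in $[\frac12,2]$, is at most $2^{-2^{m/5}}$. For data of this size, only the constant $\frac15$ can be improved. For reciprocal networks of beams, structural stability is coNP-hard, and it can hold although Augner's theorems apply to no splitting into two or more subnetworks.
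\end{abstract}

\maketitle

\section{Introduction}

In port-based modelling a system is assembled from components which exchange power through ports. One hopes to read off its properties from the interconnection alone, without knowing the material parameters. For well-posedness this hope is justified. Augner \cite{Aug} showed that a finite network of port-Hamiltonian systems on intervals, of arbitrary orders, generates a contraction semigroup if and only if it is dissipative, and this condition does not involve the Hamiltonian densities. Stability may depend on the densities \cite{Eng}. Nevertheless, \cite[Section 6]{Aug} contains a structural criterion for it. If the subsystems can be arranged \emph{serially}, so that the dissipation controls the first one, the first one together with the dissipation controls the second, and so on, then the network is exponentially stable. A chain of strings damped at one end, for instance, is exponentially stable for all Lipschitz densities.

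How far is this criterion from being necessary? Could a refinement of it recognise every interconnection which is stable for all densities? We call such interconnections \emph{structurally stable}, and we answer these questions for the two models treated in \cite{Aug}, the string and the Euler-Bernoulli beam. The interconnection is static and is given by a real contraction $K$. It is \emph{reciprocal} if $K$ is symmetric, which means that it consists of ideal levers and dashpots. Our results are the following.
\begin{enumerate}
\item A reciprocal network of strings is structurally stable if and only if it is serial in the sense of Definition \ref{def:serial} (Theorem \ref{thm:serial}). In this class the method of \cite{Aug} is complete, once the dissipation is allowed to couple different strings.
\item For strings without reciprocity, structural stability is $\forall\R$-complete, and hence coNP-hard, even if there is only one damper (Theorem \ref{thm:etr}). Moreover, one damper can stabilise $m$ strings for all densities at a rate which is doubly exponentially small in $m$, although $K$ has denominator $m^{O(m)}$ and the coefficients at which this rate occurs are constants in $[\frac12,2]$ (Theorem \ref{thm:slow}). We prove a matching doubly exponential bound in the other direction. For serial networks with such data the rate is at least $2^{-O(m^3\log m)}$.
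\item For reciprocal networks of beams, structural stability is coNP-hard (Theorem \ref{thm:sat}). For each $m\ge2$ there is an explicit structurally stable reciprocal network of $m$ beams for which, if the beams are uniform with unit coefficients, the hypotheses of \cite[Theorems 6.3 and 6.4]{Aug} fail for every splitting into two or more clusters (Theorem \ref{thm:cluster}).
\end{enumerate}
Thus, unless $\mathrm{NP}=\mathrm{coNP}$, in the last two classes no criterion with certificates of polynomial size that can be checked in polynomial time is both necessary and sufficient. Theorems \ref{thm:slow} and \ref{thm:cluster} need no such hypothesis.

Let us compare this with earlier work. For first order systems with a \emph{given} density, Trostorff and Waurick \cite{TW} characterise exponential stability by the uniform invertibility of a family of matrices indexed by the frequency, provided the fundamental solutions are bounded; see also \cite{KW} for measurable densities. Proposition \ref{prop:crit} below is a density-free version of their criterion. For the wave equation on a graph with Kirchhoff junctions, Dirichlet ends and interior damping, Ammari, Duca, Joly and Le Balc'h \cite{ADJL} show that a geometric condition of serial type is necessary and sufficient; see \cite{DZ} for boundary control of trees. Result (1) is an analogue for arbitrary reciprocal couplings, with stability required for all coefficients. They also show that their condition is not necessary for the Schr\"odinger equation, by an example which needs badly approximable lengths. The examples in (3) are stable for all coefficients. Sufficient conditions for chains of beams, and for trees of strings and beams, are given in \cite{CDKP,AugB,AS}.

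For the star networks used in (2), structural stability reduces to the Hale-Silkowski condition for difference equations \cite[Section 9.6]{HV}. Toker and \"Ozbay \cite{TO1,TO2} proved NP-hardness of delay-independent stability and of the related purely complex $\mu$-problem for general matrices. In our setting the matrix is a contraction which is isometric on a hyperplane. The main step, Theorem \ref{thm:one}, shows that this very restricted class can still express an arbitrary system of rational homogeneous linear equations in unimodular unknowns, and can do so exactly.

The paper is organised as follows. Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:prev} recalls the results we use. Sections \ref{sec:strings}, \ref{sec:one} and \ref{sec:beams} contain the stability theorems for general string networks, for networks with one damper, and for beams. The lower bounds are derived from them in Section \ref{sec:appl}. Section \ref{sec:concl} lists open problems, and an appendix contains two lemmas on a single beam.

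\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All function spaces are complex. We write $|\cdot|$ for the Euclidean norm and $\T$ for the unit circle. The \emph{height} of a rational matrix $K$ is the least $h\in\N$ such that $hK$ has integer entries. The letter $C$ denotes constants which may change from line to line.

In decision problems, matrices are rational and are written in binary. The class $\exists\R$ consists of the problems which reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. The complements of these problems form the class $\forall\R$, which contains coNP.

\subsection{Basic definitions}
Each subsystem has the state space $L_2(0,1;\C^2)$ with the energy norm $\|x\|^2=\int_0^1\ip{x}{\H x}\,d\z$. Its boundary values are split into a vector $\pv$ of velocities and a vector $\pF$ of forces. For a \emph{string},
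\begin{gather*}
\H=\diag(1/\rho,T),\qquad \H x=(v,\sigma),\qquad \A x=(\sigma',v'),\\
\pv=(v(0),v(1)),\qquad \pF=(-\sigma(0),\sigma(1)),
\end{gather*}
where $\H x\in H^1$. For a \emph{beam},
\begin{gather*}
\H=\diag(1/\rho,EI),\qquad \H x=(v,M),\qquad \A x=(-M'',v''),\\
\pv=(v(0),v'(0),v(1),v'(1)),\qquad \pF=(M'(0),-M(0),-M'(1),M(1)),
\end{gather*}
where $\H x\in H^2$. By a \emph{density} we always mean one for which $\rho$, $T$, $EI$ are positive Lipschitz functions on $[0,1]$. It is \emph{$\Lambda$-bounded} if these functions take values in $[\Lambda^{-1},\Lambda]$ and have Lipschitz constants at most $\Lambda$.

For $m$ subsystems we use the same symbols for the direct sums, and put
\[
\mathfrak Bx=\tfrac12(\pF+\pv),\qquad \mathfrak Cx=\tfrac12(\pF-\pv).
\]
Integration by parts gives $\Re\ip{\A x}{x}=\Re\ip{\pF}{\pv}=|\mathfrak Bx|^2-|\mathfrak Cx|^2$.

\begin{definition}
A \emph{network} is given by a real square matrix $K$ with $\|K\|\le1$. Its operator $A$ is the restriction of $\A$ by the condition $\mathfrak Bx=K\mathfrak Cx$. The \emph{number of dampers} is the rank of $I-K^\top K$. The network is \emph{reciprocal} if $K=K^\top$. It is \emph{structurally stable} if $A$ generates a uniformly exponentially stable semigroup for every density.
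\end{definition}

For $x\in D(A)$ and $b=\mathfrak Cx$ we have
\begin{equation}\label{eq:ports}
\pF=(K+I)b,\qquad \pv=(K-I)b,\qquad \Re\ip{Ax}{x}=-\ip{(I-K^\top K)b}{b}.
\end{equation}
A symmetric $K$ therefore imposes $\pv=0$ on its eigenspace for $1$, imposes $\pF=0$ on its eigenspace for $-1$, and acts as a dashpot on each of the other eigenspaces.

By \cite[Theorem 4.6]{Aug}, $A$ has compact resolvent and generates a contraction semigroup. Its \emph{decay rate} is
\[
\gamma=\gamma(K,\H)=-\lim_{t\to\infty}t^{-1}\log\|\ee^{tA}\|\in[0,\infty].
\]
Exponential stability means $\gamma>0$, and every eigenvalue $s$ satisfies $\Re s\le-\gamma$. The Gearhart-Pr\"uss-Huang theorem \cite[Theorem V.1.11]{EN} and a Neumann series show that
\begin{equation}\label{eq:gph}
\|x\|\le R\,\|(\ii\beta-A)x\|\ \text{ for all }\beta\in\R,\ x\in D(A)\quad\Longrightarrow\quad\gamma\ge1/R .
\end{equation}

\section{Examples and Previous Results}\label{sec:prev}

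Following \cite{Aug}, a pair $(\A,\mathfrak R)$ has property ASP if $\A x=\ii\beta x$ with $\beta\in\R$ and $\mathfrak Rx=0$ imply $x=0$. It has property $\mathrm{AIEP}_{\mathfrak C}$ if $x_n\to0$ and $\mathfrak Cx_n\to0$ whenever $(x_n)$ is bounded, $|\beta_n|\to\infty$, $(\ii\beta_n-\A)x_n\to0$ and $\mathfrak Rx_n\to0$. In the absence of dynamic controllers, the criterion in question reads as follows.

\begin{theorem}[{Augner \cite[Theorems 6.3 and 6.4]{Aug}}]\label{thm:aug}
Let the subsystems be grouped into clusters $(\hat\A^j,\hat{\mathfrak B}^j,\hat{\mathfrak C}^j)$ with states $\hat x^j$. Assume that the interconnection has the form $\hat{\mathfrak B}^j\hat x^j=\sum_{i<j}\hat K^{ij}\hat{\mathfrak C}^i\hat x^i$, and that $\Re\ip{Ax}{x}\le-\sum_j\|\hat{\mathfrak R}^j\hat x^j\|^2$ on $D(A)$. If all pairs $(\hat\A^j,(\hat{\mathfrak B}^j,\hat{\mathfrak R}^j))$ have property ASP, the semigroup is strongly stable. If it is strongly stable and all these pairs have property $\mathrm{AIEP}_{\hat{\mathfrak C}^j}$, it is exponentially stable.
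\end{theorem}

\begin{example}[Stars]
Let $S$ be a real $m\times m$ contraction. List the left ends of $m$ strings before their right ends, and put $K=S\oplus(-I)$. All right ends are then free, and the left ends meet in one junction. We call this network the \emph{star} of $S$. It has $\operatorname{rank}(I-S^\top S)$ dampers.
\end{example}

We use two results from outside systems theory.

\begin{theorem}[{Jeronimo, Perrucci, Tsigaridas \cite[Theorem 1]{JPT}}]\label{thm:jpt}
Let a nonempty compact set in $\R^n$, $n\ge2$, be defined by $k$ polynomial equations and non-strict inequalities, and let $g$ be a further polynomial. Assume that all these polynomials have degree at most $d$, where $d$ is even, and integer coefficients of modulus at most $H$. If the minimum of $g$ on the set is positive, then it is at least
\[
\big(2^{4-n/2}\max\{H,2n+2k\}\,d^n\big)^{-n2^nd^n}.
\]
\end{theorem}

\begin{theorem}[Schaefer \cite{Sch}]\label{thm:sch}
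It is $\exists\R$-complete to decide whether the vertices of a given graph can be mapped to the plane, not necessarily injectively, so that every edge has length one.
\end{theorem}

\section{Networks of Strings}\label{sec:strings}

For a string, put $\xi=(v,\ii\sigma)$. The equation $(\ii\beta-\A)x=f$ becomes
\begin{equation}\label{eq:ode}
\xi'=\beta\begin{pmatrix}0&1/T\\-\rho&0\end{pmatrix}\xi-\begin{pmatrix}f_2\\ \ii f_1\end{pmatrix}.
\end{equation}
The \emph{transfer matrix} $\Phi$, which maps $\xi(0)$ to $\xi(1)$ when $f=0$, lies in $\SL$. If the density is $\Lambda$-bounded and $f=0$, then $E=\rho|\xi_1|^2+|\xi_2|^2/T$ satisfies $|E'|\le\Lambda^2E$. Hence the fundamental solution is bounded uniformly in $\beta$, and variation of constants gives
\begin{equation}\label{eq:side}
\begin{gathered}
\|\Phi\|\le C,\qquad |\xi(1)-\Phi\xi(0)|\le C\|f\|,\\
\|x\|+|\xi(0)|+|\xi(1)|\le C\big(|\xi(e)|+\|f\|\big)\quad(e=0,1),
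\end{gathered}
\end{equation}
where $C$ depends only on $\Lambda$.

\begin{lemma}\label{lem:sl}
Every matrix in $\SL$ is the transfer matrix, at $\beta=1$, of a string with smooth density.
\end{lemma}

\begin{proof}
Put $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=(-\sin\theta,\cos\theta)$. The rows of the given matrix can be written as $\ee^{-g_1}e(\Theta)$ and $\ee^{g_1}(e^\perp(\Theta)-g_2e(\Theta))$, where $\Theta>0$ may be increased by any multiple of $2\pi$. Let $g$ be the polynomial of degree at most three with $g(0)=g'(0)=0$, $g(\Theta)=g_1$ and $g'(\Theta)=g_2$. On $[0,\Theta]$ we have $g''=O(1/\Theta)$, so we may assume $|g''|<1$ there. The row vectors $r_1=\ee^{-g}e$ and $r_2=\ee^{g}(e^\perp-g'e)$ form the identity matrix at $\theta=0$ and satisfy
\[
r_1'=\ee^{-2g}r_2,\qquad r_2'=-\ee^{2g}(1+g'^2+g'')\,r_1 .
\]
Substitute $\theta=\Theta\z$, and take $1/T=\Theta\ee^{-2g}$ and $\rho=\Theta\ee^{2g}(1+g'^2+g'')$.
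\end{proof}

Now let $K$ be a network of $m$ strings. For $b\in\C^{2m}$ define $\pF$ and $\pv$ by \eqref{eq:ports}, and put
\[
\xi_{j,0}(b)=(\pv_{j,0},-\ii\pF_{j,0}),\qquad \xi_{j,1}(b)=(\pv_{j,1},\ii\pF_{j,1}),
\]
where the index $(j,e)$ refers to the end $e$ of string $j$. If $x\in D(A)$ and $b=\mathfrak Cx$, these are the end values of $\xi$ on string $j$. For $J\subseteq\{1,\dots,m\}$ let
\[
L_J=\{b\in\ker(I-K^\top K):\ \xi_{j,0}(b)=\xi_{j,1}(b)=0\text{ for all }j\in J\}.
\]

\begin{definition}\label{def:serial}
A vector $b\in\C^{2m}$ is \emph{resonant} if there are $\Phi_j\in\SL$ with $\xi_{j,1}(b)=\Phi_j\xi_{j,0}(b)$ for all $j$. The network is \emph{serial} if the strings can be numbered so that, for every $j$, one of the maps $\xi_{j,0}$, $\xi_{j,1}$ vanishes on $L_{\{1,\dots,j-1\}}$.
\end{definition}

In a serial network, the dissipation and the preceding strings determine the Cauchy data at one end of each string. This is the induction applied to a chain in \cite[Section 7]{Aug}, except that we do not ask the dissipation to be a sum of terms belonging to single strings. Since $L_J$ decreases as $J$ grows, a suitable numbering can be sought greedily. Seriality of a rational network can therefore be tested in polynomial time.

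\begin{proposition}\label{prop:crit}
For a network $K$ of $m$ strings the following are equivalent.
\begin{enumerate}
\item The network is structurally stable.
\item It is strongly stable for every density.
\item It has no nonzero resonant vector.
\end{enumerate}
If these hold and $K$ has height $h$, then $\gamma(K,\H)\ge(2h)^{-2^{Cm}}$ for all $\Lambda$-bounded densities, where $C$ depends only on $\Lambda$.
\end{proposition}

\begin{proof}
Clearly (1) implies (2). Let $b\ne0$ be resonant, and realise the matrices $\Phi_j$ by Lemma \ref{lem:sl}. The solutions of \eqref{eq:ode} with $\beta=1$, $f=0$ and initial values $\xi_{j,0}(b)$ define an $x$ with $\A x=\ii x$, $\mathfrak Cx=b$ and $\mathfrak Bx=Kb$. So $\ii$ is an eigenvalue of $A$, and (2) implies (3).

Assume (3) and fix $\Lambda$. By \eqref{eq:side}, an integer $R=R(\Lambda)$ bounds the Frobenius norms of all transfer matrices. On the compact set given by $|b|^2=1$, $\det\Phi_j=1$ and $\|\Phi_j\|_F^2\le R^2$, the function
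\[
g(b,\Phi)=\sum_{j=1}^m|\xi_{j,1}(b)-\Phi_j\xi_{j,0}(b)|^2
\]
has a minimum $g_0>0$. If $x\in D(A)$ and $f=(\ii\beta-A)x$, then \eqref{eq:side} gives $g_0|\mathfrak Cx|^2\le C\|f\|^2$, and then $\|x\|\le C(1+g_0^{-1/2})\|f\|$. Now (1) follows from \eqref{eq:gph}.

If $K$ has height $h$, then $h^2g$ is a sum of $4m$ squares of polynomials of degree at most two in $8m$ real variables, with integer coefficients of modulus at most $2h$. So its coefficients are at most $Cmh^2$. Theorem \ref{thm:jpt} with $n=8m$, $d=4$ and $k=2m+1$ yields $g_0\ge(2h)^{-2^{Cm}}$, and the bound on $\gamma$ follows after enlarging $C$.
\end{proof}

\begin{theorem}[Serial networks]\label{thm:serial}
\leavevmode
\begin{enumerate}
\item A serial network $K$ of $m$ strings is structurally stable. If $K$ has height $h$, then $\gamma(K,\H)\ge(2mh)^{-Cm^2}$ for all $\Lambda$-bounded densities, where $C$ depends only on $\Lambda$.
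\item A structurally stable reciprocal network of strings is serial.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For each $j$ there is an end $e$ such that both components of $\xi_{j,e}$ are linear combinations of the rows of $I-K^\top K$ and of the components of $\xi_{i,0},\xi_{i,1}$ with $i<j$. Suppose that $K$ has height $h$. After multiplying by $h^2$ and dropping the factors $\pm\ii$, all these linear forms have integer coefficients of modulus at most $2h^2$. By Cramer's rule we may use at most $2m$ of them, with coefficients of modulus at most $(2m)!\,(2h^2)^{2m}$.

Let $x\in D(A)$, $b=\mathfrak Cx$ and $f=(\ii\beta-A)x$. Since $0\le I-K^\top K\le I$, equation \eqref{eq:ports} gives $|(I-K^\top K)b|^2\le\|f\|\|x\|$. By \eqref{eq:side}, the sums $s_j=\sum_{i\le j}(\|x^i\|+|\xi_{i,0}(b)|+|\xi_{i,1}(b)|)$ satisfy
\[
s_j\le(2mh)^{Cm}\big(s_{j-1}+\|f\|+\|f\|^{1/2}\|x\|^{1/2}\big).
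\]
Iterating and absorbing $\|x\|$, we get $\|x\|\le(2mh)^{Cm^2}\|f\|$, and \eqref{eq:gph} applies. If $K$ is not rational, the same argument works with constants depending on $K$.

(2) Suppose that $K$ is symmetric and not serial. The greedy numbering then stops at a proper subset $J$ such that, for each $j\notin J$, neither $\xi_{j,0}$ nor $\xi_{j,1}$ vanishes on $L_J$. Every $b\in\ker(I-K^2)$ has the form $b_++b_-$ with $Kb_\pm=\pm b_\pm$, and then $\pF=2b_+$ and $\pv=-2b_-$. So $L_J$ is defined by real linear conditions on $b_+$ and on $b_-$ separately. It is therefore the complex span of the real vector space
\[
L'=\{b\in L_J:\ b_-\text{ is real and }b_+\text{ is purely imaginary}\}.
\]
On $L'$ all $\xi_{j,e}$ take values in $\R^2$. A real vector space is not a finite union of proper subspaces, so some $b\in L'$ has $\xi_{j,e}(b)\ne0$ for all $j\notin J$ and $e=0,1$. Since $\SL$ acts transitively on $\R^2\setminus\{0\}$, this $b$ is resonant. By Proposition \ref{prop:crit}, the network is not structurally stable.
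\end{proof}

\section{Stability Properties of Networks with a Single Damper}\label{sec:one}

Let $S$ be a real $m\times m$ contraction. Call $z\in\C^m$ \emph{balanced} if $|(Sz)_j|=|z_j|$ for all $j$, and put
\[
\delta(S)=\min_{|z|=1}\Big(\sum_{j=1}^m\big(|(Sz)_j|-|z_j|\big)^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:star}
\leavevmode
\begin{enumerate}
\item Give the star of $S$ the constant coefficients
\begin{equation}\label{eq:ref}
\rho_j=1/T_j=\tau_j,\qquad\text{with rationally independent }\tau_1,\dots,\tau_m\in[1,2].
\end{equation}
Then $\min\{1,\gamma\}\le16\,\delta(S)^{1/(21m)}$.
\item The star is structurally stable if and only if $\delta(S)>0$. This is also equivalent to exponential stability for any one density of the form \eqref{eq:ref}.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On string $j$, the solutions of $\A x=sx$ with $\sigma(1)=0$ are the multiples of
\[
v=\cosh(s\tau_j(1-\z)),\qquad \sigma=-\sinh(s\tau_j(1-\z)).
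\]
At the left end this solution has $\mathfrak Bx=\frac12\ee^{s\tau_j}$ and $\mathfrak Cx=-\frac12\ee^{-s\tau_j}$. So the eigenvalues of $A$ are the zeros of
\[
\Delta(s)=\det\big(I+\diag(\ee^{-2s\tau_j})S\big).
\]
There are a unit vector $z$ and a unitary diagonal matrix $Z$ with $|z-ZSz|=\delta(S)$. Let $\delta'>\delta(S)$. By Kronecker's theorem, $-\diag(\ee^{-2\ii\beta\tau_j})$ comes arbitrarily close to $Z$ as $\beta$ ranges over $\R$. Hence $|\Delta(\ii\beta)|\le2^m\delta'$ for some $\beta$.

We turn this into a nearby zero by a standard minimum modulus argument. Put $s_0=1+\ii\beta$. Then $|\Delta(s_0)|\ge(1-\ee^{-2})^m\ge2^{-m}$, and for $|s-s_0|\le6$ we have
\[
|\Delta(s)|\le(1+\ee^{20})^m\le\ee^{21m}|\Delta(s_0)|.
\]
Let $s_1,\dots,s_r$ be the zeros with $|s_k-s_0|\le2$, counted with multiplicity. Jensen's formula gives $r\le21m$. By the maximum principle, $G(s)=\Delta(s)/\prod_k(s-s_k)$ satisfies $|G(s)|\le\ee^{21m}|G(s_0)|$ for $|s-s_0|\le6$. Thus $21m+\log|G(s_0)/G(s)|$ is a nonnegative harmonic function for $|s-s_0|<2$, and Harnack's inequality gives $|G(\ii\beta)|\ge\ee^{-42m}|G(s_0)|$. With $d=\min\{1,\gamma\}$ we have $|\ii\beta-s_k|\ge d$ for all $k$, so
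\[
2^m\delta'\ge|\Delta(\ii\beta)|\ge\Big(\frac{d}{2\ee^2}\Big)^{21m}2^{-m}.
\]
Since $2\ee^2\,4^{1/21}<16$, the assertion follows as $\delta'\to\delta(S)$.

(2) If $\delta(S)=0$, then $\gamma=0$ for every density \eqref{eq:ref}, by (1). Let $\delta(S)>0$, and let $b$ be resonant with left part $z$. The group $\SL$ preserves the form $\xi\mapsto\Im(\xi_1\overline{\xi_2})$ on $\C^2$. This form vanishes at a free end, and at the left end of string $j$ it equals $\pm(|(Sz)_j|^2-|z_j|^2)$. So $z$ is balanced, and hence $z=0$. Then all $\xi_{j,0}(b)$ vanish, so do all $\xi_{j,1}(b)$, and $b=0$. Proposition \ref{prop:crit} gives structural stability.
\end{proof}

One damper imposes just one linear condition on an undamped oscillation. The next theorem shows that the energy balances of the individual strings can turn this one condition into an arbitrary linear system.

\begin{theorem}[One damper]\label{thm:one}
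Let $U\subseteq\C^n$, $n\ge1$, be a subspace defined by rational equations, and let $m=2n+4$. One can compute in polynomial time a rational $m\times m$ contraction $S$ such that
\begin{enumerate}
\item $I-S^\top S$ has rank one,
\item $\delta(S)\le\dist(\T^n,U)$,
\item $\delta(S)>0$ if $U\cap\T^n=\emptyset$.
\end{enumerate}
In particular, the star of $S$ is structurally stable if and only if $U\cap\T^n=\emptyset$. The height of $S$ is at most $m^{Cm}$ times the height of the orthogonal projection onto $U^\perp$, with an absolute constant $C$.
\end{theorem}

The idea is to arrange the strings in two lanes, joined by couplers whose angles add up to $\pi/2$. An undamped wave must pass completely from one lane to the other. This is only just possible, and it leaves one free phase at each coupler. A small lossless perturbation then spoils the transfer unless the vector of these phases lies in $U$.

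\begin{proof}
\emph{Construction.} Put $N=n+2$, and let $P$ be the orthogonal projection of $\C^N$ onto $\{0\}\times U^\perp\times\{0\}$. For $0\le k\le N$ let
\[
\theta_k=2\arctan(k/N),\qquad R_k=\begin{pmatrix}\cos\theta_k&-\sin\theta_k\\ \sin\theta_k&\cos\theta_k\end{pmatrix}.
\]
Then $\theta_0=0$, $\theta_N=\pi/2$ and $\theta_k-\theta_{k-1}\ge1/N$, and $(N^2+k^2)R_k$ is an integer matrix. Put
\[
t=\frac1{8N^3},\qquad c=\frac{1-t^2}{1+t^2},\qquad s=\frac{2t}{1+t^2}\le\frac1{4N^3}.
\]
Write $z\in\C^m$ as $(z_1,\dots,z_N)$ with $z_k\in\C^2$. Define $u,w\in\C^N$ by $z_k=R_{k-1}(u_k,w_k)$, and let
\[
u^+=(I-P)u+cPu+sPw,\qquad w^+=(I-P)w+cPw-sPu.
\]
The map $(u,w)\mapsto(u^+,w^+)$ is real orthogonal, and it does not change the entries with index $1$ or $N$. We define
\[
(Sz)_1=(u_N^+,0),\qquad (Sz)_{k+1}=R_k(u_k^+,w_k^+)\quad(1\le k<N).
\]
Then $|z|^2-|Sz|^2=|w_N|^2$, which proves (1). The statements on computability and height follow from the formulas, since $P$ is obtained by rational linear algebra.

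\emph{Proof of (2).} Given $u^\circ\in\T^n$, take $u=(1,u^\circ,1)$ and $w=0$. Then $|z|=\sqrt N$ and
\[
|(u^+,w^+)-(u,0)|\le|Pu|=\dist(u^\circ,U).
\]
If $(u^+,w^+)$ is replaced by $(u,0)$ in the definition of $Sz$, then all $m$ entries of the result have the same moduli as those of $z$. This gives (2).

\emph{Proof of (3).} Let $z\ne0$ be balanced. Then $|Sz|=|z|$, so $w_N=0$. The second entry of $(Sz)_1$ vanishes, so $w_1=0$. Hence also $w_1^+=w_N^+=0$.

For $1\le k<N$ put $\kappa_k=\cot2\theta_k$. Then $|\kappa_k|\le N/2$, and $\kappa_{k-1}-\kappa_k\ge2/N$ for $2\le k<N$. If $y=R_k(a,a')\in\C^2$, a direct computation gives
\[
\cot\theta_k\,|y_2|^2-\tan\theta_k\,|y_1|^2=2\Re(a\overline{a'})+2\kappa_k|a'|^2 .
\]
The left side takes the same value at $(Sz)_{k+1}=R_k(u_k^+,w_k^+)$ and at $z_{k+1}=R_k(u_{k+1},w_{k+1})$, because $z$ is balanced. Summing over $k$ gives
\begin{equation}\label{eq:sum}
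0=\Re\ip{u^+}{w^+}-\Re\ip{u}{w}+\sum_{k=2}^{N-1}\big(\kappa_k|w_k^+|^2-\kappa_{k-1}|w_k|^2\big).
\end{equation}
Put $p=|Pu|$ and $q=|w|$. The first two terms of \eqref{eq:sum} add up to
\[
-sc\,p^2+sc\,|Pw|^2-2s^2\Re\ip{Pu}{Pw}\le-sc\,p^2+sq^2+2s^2pq .
\]
Since $|w^+-w|\le s(p+q)$, the sum over $k$ is at most
\[
-\frac2Nq^2+\frac N2\big(2sq(p+q)+s^2(p+q)^2\big)\le-\frac2Nq^2+Ns(pq+q^2)+Ns^2(p^2+q^2).
\]
Using $N\ge3$ and $s\le1/(4N^3)$, we obtain
\[
0\le-(sc-Ns^2)p^2+2Ns\,pq-\Big(\frac2N-2Ns\Big)q^2\le-\frac s2\,p^2+2Ns\,pq-\frac1N\,q^2 .
\]
The last quadratic form is negative definite, because $N^2s^2<s/(2N)$. Hence $Pu=0$ and $w=0$. It follows that $(u^+,w^+)=(u,0)$, and $|(Sz)_{k+1}|=|z_{k+1}|$ gives $|u_k|=|u_{k+1}|$ for all $k<N$. This common modulus is not zero. So a multiple of $(u_2,\dots,u_{N-1})$ lies in $U\cap\T^n$.
\end{proof}

\section{Networks of Euler-Bernoulli Beams}\label{sec:beams}

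Theorem \ref{thm:serial}(2) rests on the fact that a string can connect any two nonzero real Cauchy data. A beam cannot. With $\mu=\ii M$, the equation $\A x=\ii\beta x$ reads
\begin{equation}\label{eq:beam}
v''=\beta\mu/EI,\qquad \mu''=\beta\rho v .
\end{equation}
For $\beta\ge0$, the first order system for $Y=(v,v',\mu,\mu')$ has a nonnegative matrix. Picard iteration therefore shows that real solutions satisfy, componentwise,
\begin{equation}\label{eq:pos}
Y(0)\ge0\quad\Longrightarrow\quad Y(1)\ge Y(0).
\end{equation}
This observation goes back to Leighton and Nehari \cite{LN}. We use it to make each beam impose a disjunction of two linear inequalities.

Let $(\ell_j,k_j)$, $j=1,\dots,m$, be pairs of real linear forms on $\R^n$ such that
\begin{equation}\label{eq:adm}
\sum_{j=1}^m k_j=0,\qquad\bigcap_{j:\,k_j=0}\ker\ell_j=\{0\}.
\end{equation}
In the space $\R^{2m}$ of the left ports of $m$ beams, consider
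\[
V=\{(\ell_1(z),k_1(z),\dots,\ell_m(z),k_m(z)):z\in\R^n\},\qquad W=\R\,(0,1,\dots,0,1).
\]
These subspaces are orthogonal by \eqref{eq:adm}. Let $P_V$ and $P_W$ be the orthogonal projections onto them. The \emph{network of the pairs} $(\ell_j,k_j)$ is given by $P_W-P_V$ on the left ports and by $\diag(1,-1)$ on the two right ports of each beam. It is reciprocal, and its right ends are pinned: $v_j(1)=M_j(1)=0$.

Let $x\in D(A)$, let $b$ be the left part of $\mathfrak Cx$, and put $b_0=(I-P_V-P_W)b$. By \eqref{eq:ports}, the left ports carry $\pF=2P_Wb+b_0$ and $\pv=-2P_Vb-b_0$, and $\Re\ip{Ax}{x}=-|b_0|^2$. So there are $z\in\C^n$ and $c\in\C$ with
\begin{equation}\label{eq:data}
(v_j,v_j',\mu_j,\mu_j')(0)=(\ell_j(z),k_j(z),-c,0)+O(|b_0|),\qquad j=1,\dots,m.
\end{equation}
Conversely, let $x\in D(\A)$ have pinned right ends and satisfy \eqref{eq:data} without the error term. Then $x\in D(A)$ and $\Re\ip{Ax}{x}=0$.

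\begin{theorem}[Beam networks]\label{thm:beam}
Assume \eqref{eq:adm}, and consider the network of the pairs $(\ell_j,k_j)$.
\begin{enumerate}
\item If no $z\in\R^n$ satisfies $\max\{\ell_j(z),k_j(z)\}>0$ for all $j$, then the network is structurally stable.
\item Suppose there is $z\in\R^n$ such that, for each $j$, either $\ell_j(z)>0$ or $(\ell_j(z),k_j(z))$ is a positive multiple of $(-1,7)$. Then $\ii$ is an eigenvalue of $A$ for suitable constant coefficients $\rho_j$, $EI_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix a density. Since $A$ commutes with complex conjugation, it suffices to consider $\beta\ge0$.

Let $Ax=\ii\beta x$. Then $b_0=0$. The real and the imaginary part of $(v_j,\mu_j)_j$ both satisfy \eqref{eq:beam}, \eqref{eq:data} and the conditions at the right ends. So we may assume that $v_j$, $\mu_j$, $z$ and $c$ are real and, after a change of sign, that $c\ge0$. By assumption, some $j$ has $\ell_j(z)\le0$ and $k_j(z)\le0$. Applying \eqref{eq:pos} to $-Y$ on this beam gives $0=\mu_j(1)\le-c$, so $c=0$. On each beam with $k_j=0$, \eqref{eq:pos} now gives $0=|v_j(1)|\ge|\ell_j(z)|$. Hence $z=0$ by \eqref{eq:adm}. All Cauchy data vanish, and $x=0$. Thus $\ii\R$ lies in the resolvent set.

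Suppose that the resolvent is unbounded on $\ii\R$. Then there are unit vectors $x_\nu\in D(A)$ and $\beta_\nu\to\infty$ with $(\ii\beta_\nu-A)x_\nu\to0$. The dissipation tends to zero, so \eqref{eq:data} holds with some $z_\nu$, $c_\nu$ and an error $o(1)$. In particular, Lemma \ref{lem:high} applies to each beam. It shows that $c_\nu$ and all $\ell_j(z_\nu)$ are bounded. By \eqref{eq:adm}, the sequence $z_\nu$ is bounded, and hence so are the values $v_{j,\nu}'(0)$. Along a subsequence, $z_\nu\to z$ and $c_\nu\to c$, and the last assertion of Lemma \ref{lem:high} gives
\[
\sqrt{\rho_j(0)EI_j(0)}\;\ell_j(z)=c,\qquad j=1,\dots,m.
\]
If $c\neq0$, then all $\ell_j$ are positive at $\Re(z/c)$, contrary to the assumption. So $c=0$ and $z=0$. All data in \eqref{eq:data} tend to zero, and Lemma \ref{lem:high} gives $x_\nu\to0$, a contradiction. Exponential stability follows from \eqref{eq:gph}.

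(2) By Lemma \ref{lem:unif}, each beam can be given constant coefficients for which \eqref{eq:beam} with $\beta=1$ has a solution which is pinned at $1$ and has the data $(\ell_j(z),k_j(z),-1,0)$ at $0$. Together these solutions form an eigenvector of $A$.
\end{proof}

\section{Applications}\label{sec:appl}

We begin with the decay rate. The following example uses repeated squaring, which is the usual source of doubly exponentially small quantities in real algebraic geometry; cf.\ \cite[Example 13]{JPT}.

\begin{theorem}[Doubly exponentially slow decay]\label{thm:slow}
There is an absolute constant $C$ with the following property. For every sufficiently large $m$ divisible by $4$, there is a structurally stable star of $m$ strings, with one damper and of height at most $m^{Cm}$, such that
\[
0<\gamma\le2^{-2^{m/5}}
\]
for every density of the form \eqref{eq:ref}.
\end{theorem}

\begin{proof}
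Write $m=4r+12$. We use the $n=2r+4$ unknowns $e_0,e_1$, $p_0,\dots,p_r$, $q_0,\dots,q_{r-1}$ and $q_*$, and we abbreviate $e_{k+2}=-e_k$. Let $U$ be the solution space of
\begin{equation}\label{eq:sq}
16(p_0-e_0)=q_*,\qquad p_k+q_k-2e_k=p_{k+1}-e_{k+1}\quad(0\le k<r),\qquad p_r=e_r,
\end{equation}
and let $S$ be the matrix from Theorem \ref{thm:one}. The $r+2$ equations are linearly independent. By Hadamard's inequality their Gram determinant is at most $513^{r+2}$, and it bounds the height of the projection onto $U^\perp$. So $S$ has height at most $m^{Cm}$.

Suppose that \eqref{eq:sq} has a solution in $\T^n$. If $p_{k+1}=e_{k+1}$, then $p_k+q_k=2e_k$, which forces $p_k=e_k$. Descending from $k=r-1$ we reach $p_0=e_0$, and so $q_*=0$, which is absurd. Hence the star is structurally stable.

Next we construct a point of $\T^n$ which satisfies all equations but the last. Take $e_k=\ii^k$ and $p_k=\ii^k\ee^{\ii t_k}$, and define $q_*$ and $q_k$ by \eqref{eq:sq}. The choice $t_0=2\arcsin\frac1{32}<\frac1{10}$ gives $|q_*|=1$. Moreover,
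\[
|q_k|^2=(2-\cos t_k-\sin t_{k+1})^2+(\sin t_k+1-\cos t_{k+1})^2 .
\]
Let $0\le t_k\le\frac1{10}$. For $t_{k+1}=0$ the right side is $5-4\cos t_k\ge1$. For $t_{k+1}=2t_k^2$ it is at most $(1-1.4\,t_k^2)^2+(1.1\,t_k)^2\le1$. So we can choose $t_{k+1}\in[0,2t_k^2]$ with $|q_k|=1$. By induction,
\[
2t_r\le(2t_0)^{2^r}\le2^{-2^r}.
\]
Adding $e_r-p_r$ to both $p_r$ and $q_{r-1}$ produces a point of $U$. Therefore $\delta(S)\le\dist(\T^n,U)\le2^{-2^r}$, and Lemma \ref{lem:star} gives
\[
\min\{1,\gamma\}\le16\cdot2^{-2^{m/4}/(168m)} .
\]
For large $m$ the right side is less than $2^{-2^{m/5}}$.
\end{proof}

\begin{remark}
The densities \eqref{eq:ref} are $2$-bounded, and almost all $(\tau_1,\dots,\tau_m)\in[1,2]^m$ are rationally independent. By Proposition \ref{prop:crit}, every structurally stable network of $m$ strings of height at most $m^{Cm}$, with any number of dampers, satisfies $\gamma\ge2^{-2^{C'm}}$ for all $2$-bounded densities. So the worst decay rate in this class is $2^{-2^{\Theta(m)}}$, and one damper suffices to attain it. For the reciprocal networks in the class, Theorem \ref{thm:serial} gives $\gamma\ge2^{-C'm^3\log m}$.
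\end{remark}

\begin{theorem}\label{thm:etr}
Structural stability of rational networks of strings is $\forall\R$-complete, and it remains so for stars with one damper. The same holds for exponential stability of stars with one damper and the density \eqref{eq:ref}, where $(\tau_j)_{j\ge1}$ is any fixed rationally independent sequence in $[1,2]$.
\end{theorem}

\begin{proof}
The existence of a resonant unit vector is expressed by a system of polynomial equations of polynomial size. So the problem lies in $\forall\R$ by Proposition \ref{prop:crit}. Given a graph with $n\ge1$ edges, orient the edges, and let $U\subseteq\C^n$ consist of the vectors $(y_i-y_j)_{(i,j)}$, where $y$ ranges over the complex functions on the vertices. Then $U\cap\T^n\ne\emptyset$ if and only if the graph can be mapped to the plane with all edges of length one. Hardness follows from Theorems \ref{thm:sch} and \ref{thm:one}. The last assertion follows from Lemma \ref{lem:star}(2).
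\end{proof}

We turn to beams.

\begin{theorem}\label{thm:cluster}
For $m\ge2$, consider $m$ beams with $v_j(1)=M_j(1)=0$ and
\[
M_j'(0)=-\frac1m\sum_{i=1}^m v_i(0),\qquad v_j'(0)=M_j(0)-\frac1m\sum_{i=1}^m M_i(0).
\]
This network is reciprocal and structurally stable. However, let $\rho_j=EI_j=1$, and group the beams as in Theorem \ref{thm:aug} into two or more nonempty clusters. Then the pair $(\hat\A^1,(\hat{\mathfrak B}^1,\hat{\mathfrak R}^1))$ has neither property ASP nor property $\mathrm{AIEP}_{\hat{\mathfrak C}^1}$.
\end{theorem}

\begin{proof}
This is the network of the pairs $(z_1,0),\dots,(z_{m-1},0),(-z_1-\dots-z_{m-1},0)$ on $\R^{m-1}$. The first entries cannot all be positive, so Theorem \ref{thm:beam}(1) applies.

Let $J$ be the first cluster. For $\nu\in\N$ put $\lambda=(\nu+\frac12)\pi$ and $\beta=\lambda^2$. Define $x$ by $\mu_j=-\cos\lambda\z$ for all $j$, and
\[
v_j=\cos\lambda\z\quad(j\in J),\qquad v_j=-\frac{|J|}{m-|J|}\cos\lambda\z\quad(j\notin J).
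\]
Then $x\in D(A)$ and $\Re\ip{Ax}{x}=0$. Consequently $\hat{\mathfrak B}^1\hat x^1=0$ and $\hat{\mathfrak R}^1\hat x^1=0$. On the beams in $J$ equation \eqref{eq:beam} holds, so $\hat\A^1\hat x^1=\ii\beta\hat x^1$. Since $\|\hat x^1\|^2=|J|$ for every $\nu$, both properties fail.
\end{proof}

\begin{theorem}\label{thm:sat}
From a Boolean formula in conjunctive normal form with three literals per clause, one can compute in polynomial time a rational reciprocal network of beams with the following properties. If the formula is unsatisfiable, the network is structurally stable. If it is satisfiable, the network has an undamped mode for suitable constant coefficients. In particular, structural stability of reciprocal networks of beams is coNP-hard.
\end{theorem}

\begin{proof}
Let the formula have $n$ variables. We use the coordinates $z_0,\dots,z_n$, and represent the $i$-th variable by $z_i$ and its negation by $-z_i$. Take the pairs
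\begin{align*}
&(4z_0+z_i,\,0),\quad(4z_0-z_i,\,0),\quad\big(z_i-2z_0,\,-35(z_i+2z_0)\big)&&\text{for }i=1,\dots,n,\\
&(6z_0+y_1+y_2+y_3,\,0)&&\text{for each clause with literals }y_1,y_2,y_3,
\end{align*}
and finally the pair $\big(z_0,\,35\sum_{i=1}^n(z_i+2z_0)\big)$. Condition \eqref{eq:adm} holds.

Suppose that at some $z$ every pair has a positive entry. Then $z_0>0$ and $|z_i|>2z_0$ for all $i\ge1$. If all three literals of a clause were negative, the form belonging to this clause would be negative. So the signs of the $z_i$ give a satisfying assignment. For an unsatisfiable formula, Theorem \ref{thm:beam}(1) therefore applies.

Given a satisfying assignment, put $z_0=1$ and $z_i=\pm3$ accordingly. Every pair then has a positive first entry or equals $(-5,35)$, and Theorem \ref{thm:beam}(2) applies.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:concl}

For reciprocal networks of strings, eliminating one subsystem after another decides stability for all densities. If reciprocity is dropped, or if the strings are replaced by beams, no efficiently verifiable criterion does so unless $\mathrm{NP}=\mathrm{coNP}$. In the non-reciprocal case, structural stability also guarantees no more than a doubly exponentially small decay rate.

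Our examples use junctions which couple many subsystems at once, as the framework of \cite{Aug} permits. We do not know whether Theorem \ref{thm:sat} remains true for beams with rigid joints and local dashpots only, or with a single damper. We have not determined the exact complexity for reciprocal networks which contain both strings and beams. It would also be of interest to know whether the height in Theorem \ref{thm:slow} can be bounded independently of $m$.

\section{Appendix: Two Lemmas on the Euler-Bernoulli Beam}

The first lemma is proved by the usual splitting into propagating and evanescent waves. Recall that $\mu=\ii M$.

\begin{lemma}\label{lem:high}
Consider one beam with a fixed density. Let $(x_\nu)\subseteq D(\A)$ be bounded in the energy norm, let $\lambda_\nu\to\infty$ and $\beta_\nu=\lambda_\nu^2$, and assume
\[
f_\nu=(\ii\beta_\nu-\A)x_\nu\to0,\qquad v_\nu(1)=0,\qquad \mu_\nu'(0)\to0 .
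\]
Put $Y_\nu=(v_\nu,v_\nu'/\lambda_\nu,\mu_\nu,\mu_\nu'/\lambda_\nu)$. Then $Y_\nu(0)$ is bounded, and $\|x_\nu\|\le C|Y_\nu(0)|+o(1)$. If in addition $v_\nu'(0)$ is bounded, then $\sqrt{\rho(0)EI(0)}\,v_\nu(0)+\mu_\nu(0)\to0$.
\end{lemma}

\begin{proof}
We omit the index $\nu$. We have $v''=\lambda^2\mu/EI-f_2$ and $\mu''=\lambda^2\rho v+\ii f_1$. So $v''$ and $\mu''$ are $O(\lambda^2)$ in $L_2$, and by interpolation $Y$ is bounded in $L_2$. Let $q=(\rho/EI)^{1/4}$ and $q_0=\min q$. For $\omega\in\{1,-1,\ii,-\ii\}$ put
\[
Z_\omega=\sqrt\rho\,\Big(v+\frac{v'}{\omega\lambda q}\Big)+\frac{\omega^2}{\sqrt{EI}}\Big(\mu+\frac{\mu'}{\omega\lambda q}\Big).
\]
The map $Y\mapsto Z=(Z_\omega)_\omega$ is given by an invertible Lipschitz matrix function which does not depend on $\lambda$. Differentiation yields
\[
Z_\omega'=\omega\lambda qZ_\omega+h_\omega,\qquad |h_\omega|\le C|Z|+C|f|/\lambda .
\]
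In particular, $h_\omega$ is bounded in $L_2$.

For $\omega=\pm\ii$ we have $\big||Z_\omega|'\big|\le|h_\omega|$ almost everywhere. Hence $Z_{\pm\ii}$ are bounded in the supremum norm. For $\omega=\pm1$, variation of constants and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:evan}
\begin{aligned}
|Z_{-1}(\z)|&\le\ee^{-q_0\lambda\z}|Z_{-1}(0)|+C\lambda^{-1/2},\\
|Z_1(\z)|&\le\ee^{-q_0\lambda(1-\z)}|Z_1(1)|+C\lambda^{-1/2}.
\end{aligned}
\end{equation}
Now $\sum_\omega Z_\omega=4\sqrt\rho\,v$ and $\sum_\omega\omega^{-1}Z_\omega=4\mu'/(\lambda q\sqrt{EI})$. The boundary assumptions therefore imply
\[
|Z_1(1)|\le|Z_{-1}(1)|+C,\qquad |Z_{-1}(0)|\le|Z_1(0)|+C .
\]
Together with \eqref{eq:evan}, this shows that $Z_1(1)$ and $Z_{-1}(0)$ are bounded. Using \eqref{eq:evan} again, we find that $Z_1(0)\to0$ and that $Z_{\pm1}\to0$ in $L_2$. So $Y(0)$ is bounded, and $Z_1(0)\to0$ gives the last assertion.

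Finally, $\varphi=|Z_\ii|+|Z_{-\ii}|$ satisfies $\varphi'\le C\varphi+C(|Z_1|+|Z_{-1}|+|f|/\lambda)$. Gronwall's inequality gives $\sup\varphi\le C|Y(0)|+o(1)$, and hence $\|x\|\le C|Y(0)|+o(1)$.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $(\ell,k)\in\R^2$ satisfy $\ell>0$ or be a positive multiple of $(-1,7)$. Then there are constants $\rho,EI>0$ and a solution of \eqref{eq:beam} with $\beta=1$ such that $(v,v',\mu,\mu')(0)=(\ell,k,-1,0)$ and $v(1)=\mu(1)=0$.
\end{lemma}

\begin{proof}
For $\lambda>0$ let
\[
\phi(\z)=\sin\lambda(1-\z)+\frac{\cos\lambda}{\cosh\lambda}\sinh\lambda(1-\z).
\]
Then $\phi''''=\lambda^4\phi$ and $\phi(1)=\phi''(1)=\phi'''(0)=0$. Moreover,
\[
(\phi(0),\phi'(0))=(\sin\lambda+\cos\lambda\tanh\lambda,\,-2\lambda\cos\lambda),\qquad
\phi''(0)=-\lambda^2(\sin\lambda-\cos\lambda\tanh\lambda).
\]
Thus $\phi''(0)<0$ if $\lambda\in2\pi\nu+[\frac\pi4,\pi]$ with an integer $\nu\ge0$.

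On $2\pi\nu+[\frac\pi4,\frac\pi2]$ we have $\phi(0)>0$, and $\phi'(0)/\phi(0)$ runs from a value below $-2\pi\nu$ to $0$. As $\lambda$ runs through $[\frac\pi2,\pi]$, the point $(\phi(0),\phi'(0))$ moves from $(1,0)$ through the open upper half-plane to $(-\tanh\pi,2\pi)$. Since $2\pi/\tanh\pi<7$, it meets the ray through $(-1,7)$ and all rays in the first quadrant. In every case we therefore find $\lambda$ and $\alpha>0$ with $\alpha(\phi(0),\phi'(0))=(\ell,k)$ and $\phi''(0)<0$. Take $v=\alpha\phi$, $EI=-1/v''(0)$, $\rho=\lambda^4EI$ and $\mu=EI\,v''$.
\end{proof}

\end{document}
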